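# When Can an Encoder Propose Its Own Particles? Collapse and Convergence of Circular SMC-Wake

Claude

*Autonomous unpublished manuscript*

**Abstract.** SMC-Wake changes wake-phase training in two ways: it stops proposing from the encoder, and it pools estimates of the normalizing constant across iterations. We ask whether the first change is needed once the second has been made. For Gaussian encoders trained by natural gradient, the answer depends on the gradient estimator. The strongly consistent estimator, which pools all past particles, is unsafe. In every dimension $d\ge7$, there is a bounded, compactly supported posterior on which the encoder collapses to a point mass with probability arbitrarily close to one. The inconsistent, constant-memory estimator is safe. With step sizes $\eta/m$ and $\eta<1$, the encoder converges almost surely to the inclusive KL minimizer for every bounded posterior with a stretched-exponential moment. This holds in any dimension, from any initialization and with any number of particles, even one. It needs no defensive mixture, covariance floor or finite weight variance, and it fails at $\eta=1$.

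## 1 INTRODUCTION

Fitting an encoder $q_\phi(z\mid x)$ by the inclusive (forward) KL divergence requires expectations under the posterior. Reweighted Wake-Sleep (Bornschein and Bengio, 2015) estimates them by self-normalized importance sampling from the encoder. The resulting encoders can be badly underdispersed (Le et al., 2019). McNamara, Loper and Regier (2024) conjectured that the cause is a "circular pathology": the encoder is trained on particles that it generated itself.

Their remedy, SMC-Wake, makes two changes at once. It cuts the loop, by starting a tempered sequential Monte Carlo (SMC) sampler from the prior. It also replaces normalization within a run by normalization across runs. Cutting the loop has a price, because the sampler never benefits from what the encoder has learned. They leave open how the encoder might safely be brought back.

We ask whether normalization across runs is enough by itself, and we answer this for Gaussian encoders with full covariance (Section 2). With the strongly consistent gradient estimator of SMC-Wake, the circular pathology is real (Section 3). With the constant-memory estimator, it cannot occur, provided that no single run may replace more than a fixed fraction of the current fit (Section 4). The two results also bear on classical adaptive importance sampling, whose convergence theory relies on safeguards (Section 5). We show that its standard moment-matching update can fail without them, and that a cap which acts only finitely often repairs it.

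## 2 BACKGROUND

### 2.1 SMC-Wake

Fix an observation $x$. Write $\pi$ for the posterior density on $\mathbb R^d$ and $C=p(x)$. An SMC run returns weighted particles and an estimate $\hat C$ of $C$, which we combine into the measure $\xi=\hat C\sum_{k=1}^K w^k\delta_{z^k}$. Then $\mathbb E\,\xi(f)=C\pi(f)$ for every $f\ge0$ (Del Moral, 2004, Proposition 7.4.1). After $m$ runs, with $f=-\nabla_\phi\log q_\phi$, two of the gradient estimators of McNamara et al. are

$$\hat\nabla^{(a)}=\frac{\sum_{i\le m}\xi_i(f)}{\sum_{i\le m}\hat C_i},\qquad \hat\nabla^{(c)}=\frac{\xi_m(f)}{\frac1m\sum_{i\le m}\hat C_i}.$$

For independent runs, they show that the first is strongly consistent, while the second is only asymptotically unbiased.

### 2.2 Gaussian encoders

Let $\Psi(z)=\binom1z\binom1z^{\!\top}$. We index the Gaussian $q_\Theta=\mathcal N(\mu,\Sigma)$ by its moment matrix $\Theta=q_\Theta(\Psi)$. Then $\det\Theta=\det\Sigma$, and

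$$h_\Theta(z):=\operatorname{tr}\big(\Theta^{-1}\Psi(z)\big)=1+|z-\mu|_\Sigma^2,\qquad |y|_\Sigma^2:=y^\top\Sigma^{-1}y .$$

The inclusive KL divergence is minimized at $\Theta_*=\pi(\Psi)$. The natural gradient of $-\log q_\Theta(z)$ is $\Theta-\Psi(z)$.

We allow an initial weight $S_0\ge0$ on the initial fit $\Theta_0\succ0$, and put

$$S_m=S_0+\sum_{i\le m}\hat C_i,\qquad a_m=\frac{\hat C_m}{S_m},\qquad \hat\Theta_m=\frac{\xi_m(\Psi)}{\hat C_m}.$$

A run with $\hat C_m=0$ has $a_m=0$. A natural gradient step of constant size $\alpha\in(0,1]$ along $\hat\nabla^{(a)}$ is

$$\Theta_m=(1-\alpha)\Theta_{m-1}+\alpha\bar\Theta_m,\qquad \bar\Theta_m=\frac{S_0\Theta_0+\sum_{i\le m}\xi_i(\Psi)}{S_m}.\tag{a}$$

A step of size $\eta/m$ along $\hat\nabla^{(c)}$ is

$$\Theta_m=(1-\eta a_m)\Theta_{m-1}+\eta a_m\hat\Theta_m.\tag{c}$$

The two updates coincide when $\alpha=\eta=1$.

### 2.3 Samplers started from the encoder

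Given a Gaussian $q$, let $W=p(\cdot,x)/q$ and fix temperatures $0=\tau_0<\dots<\tau_T=1$. Draw $K$ particles from $q$. At stage $t=1,\dots,T$, weight them by $W^{\tau_t-\tau_{t-1}}$. If $t<T$, resample multinomially and apply a kernel $P_t$. This kernel takes a fixed number of random-walk Metropolis steps targeting $qW^{\tau_t}$, with Gaussian increments whose covariance is a fixed multiple of that of $q$. The estimate $\hat C$ is the product of the average weights. If all weights vanish at some stage, then $\xi=0$.

The case $T=1$ is the importance sampler of wake-phase training. For every $T$, both the initial law and the moves are determined by $q$.

## 3 MASS CONCENTRATION WITH POOLED PARTICLES

Update (a) never discards a particle, and every $\xi_m$ is conditionally unbiased. Neither property prevents collapse.

**Proposition 1.** *Let $d\ge7$, $K\ge1$, $\alpha\in(0,1]$ and $\varepsilon>0$, and fix any $\Theta_0\succ0$ and $S_0>0$. There is a bounded, compactly supported joint density $z\mapsto p(z,x)$ with the following property. Run update (a), with $\xi_m$ produced by the one-stage sampler started from $q_{\Theta_{m-1}}$. With probability at least $1-\varepsilon$, the mean $\mu_m$ converges, $\Sigma_m\to0$, and $S_m/m\to0$.*

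On this event the inclusive KL divergence tends to infinity, and the running estimate of the evidence tends to zero.

The proof is in Appendix A. The posterior alternates round *hubs* with large families of thin *needles*. An encoder fitted to a hub eventually samples a needle far in its tail. The needles jointly outweigh the hub, so that one particle outweighs the entire history, and the encoder contracts onto a single needle. All the needles point at the next hub, to which the encoder jumps in the same way. Each jump goes to a level heavier than the encoder's current piece, but the encoder keeps only one needle of the many. The mass in view therefore tends to zero.

## 4 CIRCULAR SMC-WAKE

### 4.1 Limiting the influence of one run

The failure above requires single runs to erase almost all of the current fit. Algorithm 1 forbids this and changes nothing else.

> **Algorithm 1: Circular SMC-Wake**
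>
> **Inputs:** $\Theta_0\succ0$, $S_0\ge0$, $\eta>0$, and a cap $\bar\gamma\in(0,1)$.
>
> For $m=1,2,\dots$:
> 1. Run the sampler of Section 2.3 from $q_{\Theta_{m-1}}$.
> 2. Set $S_m=S_{m-1}+\hat C_m$ and $\gamma_m=\min(\eta a_m,\bar\gamma)$.
> 3. Set $\Theta_m=(1-\gamma_m)\Theta_{m-1}+\gamma_m\hat\Theta_m$.

If $\eta<1$ and $\bar\gamma=\eta$, the cap has no effect and this is exactly update (c).

For Section 4.3 we allow slightly more. Let $\mathcal F_{m-1}$ denote the past. Run $m$ may start from any $\mathcal F_{m-1}$-measurable Gaussian $\tilde q_m$ such that

$$\mathrm{KL}(q_{\Theta_{m-1}}\,\|\,\tilde q_m)\le\kappa_0\tag{1}$$

for a fixed constant $\kappa_0$.

### 4.2 Asymptotic analysis

We need only a few properties of the sampler. They say that its particles stay near the encoder, and that posterior mass near the encoder is estimated with moderate weights.

**Proposition 2.** *Let $\pi$ be bounded, scale the weights so that $C=1$, and assume (1). Write $h=h_{\Theta_{m-1}}$. There are a constant $\kappa\ge1$ and random variables $H_m$ such that, given $\mathcal F_{m-1}$, for all $t\ge0$ and $f\ge0$:*

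1. *$\mathbb E\,\xi_m(f)=\pi(f)$.*
2. *$\xi_m$ is carried by $\{h\le H_m\}$, $\ \hat C_m\le\kappa\sqrt{\det\Theta_{m-1}}\,e^{\kappa H_m}$, and $\mathbb P(H_m>t)\le\kappa e^{-t/\kappa}$.*
3. *$\mathbb E\int f(z)\mathbf 1\{H_m>\kappa h(z)+t\}\,\xi_m(dz)\le\kappa e^{-t/\kappa}\pi(f)$.*

This is proved in Appendix B. Our main result follows.

**Proposition 3.** *Suppose that $\pi$ is bounded and that $\int e^{|z|^b}\pi(z)\,dz<\infty$ for some $b>0$. For all $d,K,T\ge1$ and all inputs, Algorithm 1 under (1) satisfies*

$$\Theta_m\to\Theta_*\qquad\text{and}\qquad \frac1m\sum_{i\le m}\xi_i(f)\to C\pi(f)\qquad\text{almost surely,}$$

*for each measurable $f$ with $|f(z)|\le1+|z|^2$. The cap binds only finitely often.*

The proof is in Appendix C. Its idea is to follow a set of posterior mass that the encoder can see. Because of the cap, the encoder loses sight of this set only slowly. In the meantime, either the set pulls the encoder back toward itself, or the sampler finds a set four times as heavy. The second alternative can occur only finitely often.

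Propositions 1 and 3 give a sharp threshold for update (c) with $T=1$ in dimension $d\ge7$. It converges on every bounded, compactly supported posterior if $\eta<1$, and it does not if $\eta=1$.

### 4.3 Extension to a shared encoder network

With observations $x_1,\dots,x_n$, keep one pair $(\Theta^j,S^j)$ per observation and train a Gaussian encoder network on $\frac1n\sum_j\mathrm{KL}(q_{\Theta^j}\|q_\phi(\cdot\mid x_j))$. Start each run from the network if (1) holds, which can be checked in closed form, and from $q_{\Theta^j}$ otherwise.

Proposition 3 then applies to every observation, however the network is trained. Up to a term free of $\phi$, the training objective differs from the average inclusive KL divergence by a linear function of the errors $\Theta^j-\Theta^j_*$. These errors vanish almost surely.

## 5 RELATED WORK

Update (a) with $\alpha=T=1$ is adaptive importance sampling by moment matching, which goes back to Oh and Berger (1992). The closest convergence result is Theorem 2 of Delyon and Portier (2018). It assumes a compact parameter set, with a second moment of the weighted loss that is bounded uniformly over that set. Delyon and Portier (2021) instead mix a kernel estimate with a heavy-tailed safe density. Marin, Pudlo and Sedki (2019) fit each proposal to the latest batch and let the batch sizes grow. Lemaire and Pagès (2010) avoid projections for a variance criterion by redesigning the update. Proposition 3 has a fixed batch size, unrestricted covariances and no condition on the variance of the weights. Unlike weight truncation (Ionides, 2008), the cap leaves the measures $\xi_m$ unbiased. We know of no earlier counterexample like Proposition 1.

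Vihola (2011) asked whether the adaptive Metropolis algorithm can collapse without a covariance floor. He ruled this out in one dimension for uniformly continuous log densities. We address the corresponding question for importance sampling, where a single draw can carry arbitrarily large weight.

Markovian Score Climbing (Naesseth, Lindsten and Blei, 2020) also proposes from the encoder, but corrects it with a Markov chain. Choi et al. (2025) train amortized samplers on SMC output that those samplers help to generate. Geffner and Domke (2021) document the bias of self-normalized gradients, which pooling is meant to remove.

The determinant argument in Appendix C.4 adapts the outlier removal of Dunagan and Vempala (2004). Appendix B uses the conditional SMC representation of Andrieu, Doucet and Holenstein (2010).

## 6 EXAMPLES

Proposition 3 covers any bounded likelihood combined with a Gaussian, Laplace or compactly supported uniform prior. This includes Bayesian logistic regression, and the linear-Gaussian and sigmoid belief models of McNamara et al. with their model parameters fixed. The posterior may be multimodal, discontinuous or zero on large sets.

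It also covers posteriors with Laplace tails, for which $\int\pi^2/q=\infty$ for every Gaussian $q$. There the second-moment condition of Delyon and Portier (2018) fails however the Gaussian parameters are restricted.

## 7 DISCUSSION

For Gaussian encoders, the loop between proposal and training need not be cut. Pooling the normalizing constant suffices if the influence of each run is limited. Strong consistency under independent runs is a poor guide here, since it is the consistent estimator that fails.

The results are asymptotic and give no rate of convergence, and we have run no experiments. The posterior in Proposition 1 is artificial, and we do not claim that its mechanism explains the collapse observed with normalizing flows. We leave open whether update (a) can collapse when $d\le6$, and whether Proposition 3 extends to non-Gaussian encoders.

## References

- Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *JRSS B* 72.
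- Bornschein, J. and Bengio, Y. (2015). Reweighted wake-sleep. *ICLR*.
- Choi, S., Mittal, S., Elvira, V., Park, J. and Whitammer, E. S. (2025). Reinforced sequential Monte Carlo for amortised sampling. arXiv:2510.11711.
- Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer.
- Delyon, B. and Portier, F. (2018). Asymptotic optimality of adaptive importance sampling. *NeurIPS*.
- Delyon, B. and Portier, F. (2021). Safe adaptive importance sampling: a mixture approach. *Ann. Statist.* 49.
- Dunagan, J. and Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. *J. Comput. Syst. Sci.* 68.
- Geffner, T. and Domke, J. (2021). Empirical evaluation of biased methods for alpha divergence minimization. arXiv:2105.06587.
- Ionides, E. L. (2008). Truncated importance sampling. *J. Comput. Graph. Statist.* 17.
- Le, T. A., Kosiorek, A. R., Siddharth, N., Teh, Y. W. and Wood, F. (2019). Revisiting reweighted wake-sleep for models with stochastic control flow. *UAI*.
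- Lemaire, V. and Pagès, G. (2010). Unconstrained recursive importance sampling. *Ann. Appl. Probab.* 20.
- Marin, J.-M., Pudlo, P. and Sedki, M. (2019). Consistency of adaptive importance sampling and recycling schemes. *Bernoulli* 25.
- McNamara, D., Loper, J. and Regier, J. (2024). Sequential Monte Carlo for inclusive KL minimization in amortized variational inference. *AISTATS*.
- Naesseth, C. A., Lindsten, F. and Blei, D. (2020). Markovian score climbing. *NeurIPS*.
- Oh, M.-S. and Berger, J. O. (1992). Adaptive importance sampling in Monte Carlo integration. *J. Statist. Comput. Simul.* 41.
- Vihola, M. (2011). Can the adaptive Metropolis algorithm collapse without the covariance lower bound? *Electron. J. Probab.* 16.

## A THE CIRCULAR PATHOLOGY UNDER POOLING

We prove Proposition 1. Let $\ell_0$ be large and $\ell_{k+1}=\ell_k\log\ell_k$. Constants may depend on $d,K,\alpha$, but not on $k$ or $\ell_0$. We write $\ell^{O(1)}$ for a quantity between $\ell^{-c}$ and $\ell^c$.

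### A.1 The posterior

The *$\ell$-shape* is the equal mixture of two uniform laws, rescaled to have covariance $I$. One is on $[-\ell^{-0.48},\ell^{-0.48}]^d$, the *entry*. The other is on $\{y:1\le|y_i|\le2\text{ for all }i\}$, the *body*. After rescaling, each coordinate of a body point has modulus in $[1/2,2]$.

A *core* of level $k+1$ is an affine image of the $\ell_k$-shape, given mass $M_{k+1}$. Level 0 is the $\ell_0$-shape, with $M_0=1$. The density $p=p(\cdot,x)$ is the sum of all the cores. A core $Q$ has mean $c_Q$, covariance $\Sigma_Q$ and norm $|\cdot|_Q=|\cdot|_{\Sigma_Q}$. We choose the masses so that level $k+1$ has total mass $\ell_k^{1.02}M_k$.

Each even level is one core, a hub. Given hub $k$, translate and rescale so that it has mean $0$ and covariance $I$. Write $\ell,\ell',\ell''$ for $\ell_k,\ell_{k+1},\ell_{k+2}$, and set

$$D=\sqrt\ell,\quad \Lambda=\ell^{0.45},\quad F=\Lambda\sqrt{\ell'},\quad G=\sqrt{D^2+F^2},\quad \sigma=(\log\ell)^{-3},\quad \omega=\sigma/\Lambda .$$

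Hub $k+2$ is the shape scaled by $\sigma$ and centered at $Ge_1$.

Choose $\lceil\ell^{2.1}\rceil$ unit vectors $\theta\perp e_1$ whose lines make pairwise angles of at least $\ell^{-0.44}$. This is possible because $0.44(d-2)\ge2.2$. Level $k+1$ has one needle for each $\theta$, with center and axis

$$c_\theta=(D^2e_1+DF\theta)/G,\qquad t_\theta=(Fe_1-D\theta)/G.$$

The first coordinate of the shape is stretched by $\Lambda$ along $t_\theta$, and the other coordinates are scaled by $\omega$. Note that $|c_\theta|=D$, $\ t_\theta\perp c_\theta$, $\ t_\theta=e_1+o(1)$ and $c_\theta+Ft_\theta=Ge_1$.

Call hub $k$ and its needles *cluster $k$*. The construction has the following properties.

- Cluster $k$ lies in $\{|z_1|\le3\Lambda\}$. Its needles are at distance $(1+o(1))D$ from the origin, in directions asymptotically orthogonal to $e_1$.
- The gap between hubs $k+2$ and $k+4$ is $G'\sim G(\log\ell)^{-1.1}$. Earlier clusters therefore lie in $\{z_1\le-2G\}$, cluster $k+2$ lies in $\{z_1\ge G/2\}$, and later ones lie in $\{z_1\ge G+G'/2\}$. The clusters converge to a point.
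- Every needle $\theta'\ne\theta$ is at distance at least $c\,\ell^{0.06}$ from the plane $\Pi_\theta$ spanned by $e_1$ and $\theta$.

From one hub to the next, both $M$ and $M/\sqrt{\det\Sigma}$ are multiplied by at most $\ell^{-0.05}$, since $2\cdot1.02-2.1=-0.06$. Because $\log\ell_{k+1}/\log\ell_k\to1$, the product of these factors eventually beats every power of $\ell_k$. Densities within a cluster differ by factors $\ell^{O(1)}$. So $p$ has compact support and $\sup p\le\ell_0^{O(1)}$.

Finally, $k\le\log\ell_k$. Hence all masses, lengths and densities up to level $k+1$, as well as $\sup p$ and the diameter of the support, are $e^{O(\log^2\ell_k)}$, and so are their reciprocals.

**Lemma A1.** *Let $Q$ be a core of level $k$ and $Q'$ a core of level $k+1$, and put*

$$\Gamma=\Sigma_{Q'}+\ell_k^{-1.01}\big(\Sigma_Q+(c_{Q'}-c_Q)(c_{Q'}-c_Q)^\top\big).$$

1. *The entry of $Q'$ has $|\cdot|_Q$-diameter $O(\ell_k^{-0.03})$, and $|z-c_Q|_Q^2=\ell_k+O(1)$ on it.*
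2. *On the support outside $Q$ and the entries of level $k+1$, we have $|z-c_Q|_Q^2\ge\ell_k+\sqrt{\ell_k}$.*
3. *On the support outside $Q'$, we have $|z-c_{Q'}|_\Gamma^2\ge c\,\ell_{k+1}$.*

*Proof.* We use the coordinates above and the bound $|y|_\Gamma^2\ge(v^\top y)^2/v^\top\Gamma v$, valid for every $v\neq0$.

*Case 1: $Q$ is the hub and $Q'$ is needle $\theta$.* The entry of $Q'$ extends $O(\ell^{-0.03})$ along $t_\theta$, which is orthogonal to $c_\theta$, and $O(\ell^{-0.93})$ in other directions. This gives part 1. On needle bodies, $|z|^2\ge\ell-O(D\omega)+\Lambda^2/4$. Other clusters have $|z|\ge G/2$. This gives part 2. For part 3, take the following unit vectors $v$.

| Location of $z$ | $v$ | $\lvert v^\top(z-c_\theta)\rvert$ at least | $v^\top\Gamma v$ at most |
|---|---|---|---|
| another needle of this cluster | suitable $v\perp\Pi_\theta$ | $c\,\ell^{0.06}$ | $2\ell^{-0.9}$ |
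| the hub | $c_\theta/D$ | $D/2$ | $3\ell^{-0.01}$ |
| another cluster | $e_1$ | $F/2$ | $2\Lambda^2$ |

*Case 2: $Q$ is needle $\theta$ and $Q'$ is the next hub.* In the norm of $Q$, the center of $Q'$ lies on the axis at distance $\sqrt{\ell'}$. Its entry extends $O(\ell^{-0.93})$ along the axis and $O(\Lambda\ell'^{-0.48})$ across it. This gives part 1.

For part 2, consider three kinds of point.

- The body of $Q'$ is at distance at least $\sigma/3$ from the axis, so there $|z-c_Q|_Q^2\ge\ell'-O(\sqrt{\ell'}/\Lambda)+\Lambda^2/9$.
- The previous hub, the other needles of its cluster and the needles of the next cluster are at distance at least $c\,\ell^{0.06}$ from the axis. There $|z-c_Q|_Q^2\ge c^2\ell^{1.02}$.
- All remaining points satisfy $|e_1^\top(z-c_\theta)|\ge F(1+\log^{-2}\ell)$, while $e_1^\top\Sigma_Qe_1\le\Lambda^2$. There $|z-c_Q|_Q^2\ge\ell'(1+\log^{-2}\ell)$.

For part 3, the needles of the next cluster are at distance at least $\sigma\sqrt{\ell''}/2$ from the axis, and $v^\top\Gamma v\le2\sigma^2$ for unit vectors $v\perp t_\theta$. For every other cluster, $|z_1-G|\ge G'/2$, while $e_1^\top\Gamma e_1=O(\ell^{-0.01}\Lambda^2)$. Both cases give $|z-c_{Q'}|^2_\Gamma\ge c\,\ell''$. ∎

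### A.2 The dynamics

The algorithm is equivariant under affine maps, and under a common rescaling of $p$ and $S_0$. In the *units of $Q$*, the core $Q$ has mean $0$, covariance $I$ and mass $1$, so that $\int_Q\Psi p=I$. A state is *settled at* a core $Q$ of level $k$ if, in these units,

$$\|\Theta-I\|\le\ell_k^{-3},\qquad\|\bar\Theta-I\|\le\ell_k^{-3},\qquad e^{\sqrt{\ell_k}}\le S\le e^{\ell_k/4}.$$

The *$Q$-restricted process* uses the same Gaussian draws but gives weight zero to particles outside $Q$. It agrees with the algorithm until a particle falls in the support outside $Q$.

We use the Hájek–Rényi inequality in the following form. If a matrix martingale $N_t$ starts at zero and has increments of norm $O(s^{1/8})$, then

$$\mathbb P\big(\|N_t\|>(s+t)^{3/4}\text{ for some }t\big)\le\sum_{t\ge1}\frac{O(s^{1/4})}{(s+t)^{3/2}}=O(s^{-1/4}).\tag{2}$$

Each use of (2) is for the martingale stopped when the stated bound on the weights first fails.

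**Lemma A2.** *From a state settled at level $k$, the algorithm reaches a state settled at level $k+1$ with probability $1-O(\ell_k^{-0.01})$.*

*Proof.* Write $\ell=\ell_k$, and let $Q$ be the current core.

*Waiting.* Work in the units of $Q$, with initial weight $s$. While $\|\Theta-I\|\le1/2$, weights in $Q$ are at most $\ell^{O(1)}$. By (2), with probability $1-O(s^{-1/4})$ the restricted process satisfies

$$S_t\bar\Theta_t=s\bar\Theta_0+tI+O\big((s+t)^{3/4}\big)$$

until that bound on $\Theta$ fails. This gives $S_t\sim s+t$ and $\bar\Theta_t,\Theta_t=I+O(\ell^{-3})$, so the bound never fails.

Let $V=\ell^{O(1)}$ be the total volume of the entries of level $k+1$, and let $N=e^{\ell/2}/V$. By Lemma A1(1), the proposal density on these entries is of order $e^{-\ell/2}$. An iteration therefore hits an entry with probability of order $1/N$, and such a hit has weight of order $\ell^{1.02}N$. It has two hits with probability $O(N^{-2})$. By Lemma A1(2) and the $\chi^2$ tail, it hits any other part of the support outside $Q$ with probability at most $e^{-\sqrt\ell/4}/N$.

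*The jump.* With probability $1-O(\ell^{-0.01})$, the first hit outside $Q$ is thus a single particle $z^*$ in the entry of some $Q'$, at a time in $[\ell^{-0.01}N,\ell^{0.01}N]$. After it,

$$\bar\Theta=\varphi\,\big(I+O(\ell^{-3})\big)+(1-\varphi)\Psi(z^*),\qquad c\,\ell^{-1.03}\le\varphi\le c'\ell^{-1.01}.$$

So $h_{\bar\Theta}(z^*)\le2$, and the covariance of $\bar\Theta$ is at least $\varphi I/2$. By Lemma A1(1),

$$h_{\bar\Theta}=O(\ell^{0.97})\quad\text{on the entry of }Q'.\tag{3}$$

Moreover, $\bar\Theta$ is *$\Gamma$-bounded*, meaning that its second moment about $c_{Q'}$ is at most a constant times $\Gamma$. From now on we use the units of $Q'$. In these units $S=e^{\ell/2}\ell^{O(1)}$, $\ \Gamma\succeq I$ and $\|\Gamma\|\le\ell^{O(1)}$.

*The lag.* Run $\lceil\ell\rceil$ further iterations. With probability $1-O(\ell e^{-\sqrt\ell/4})$, all their standardized draws have squared norm at most $\sqrt\ell$. Wherever they land, they then change $S\bar\Theta$ by $e^{O(\sqrt\ell)}$, which is negligible. So (3) and the $\Gamma$-boundedness of $\bar\Theta$ persist. The encoder from before the jump now has coefficient at most $(1-\alpha)^\ell$ in $\Theta$, so $\Theta$ is $\Gamma$-bounded too.

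*Settling.* Reset time to zero, let $s=e^{\ell/2}\ell^{O(1)}$ be the current weight, and consider the $Q'$-restricted process. All its encoders are $\Gamma$-bounded, by convexity. By Lemma A1(3), each draw hits the support outside $Q'$ with probability at most $e^{-c\ell\log\ell}$. So no such hit occurs before $t_2=\lceil e^\ell\rceil$, except with negligible probability.

The matrix $R_t=S_t\bar\Theta_t$ is nondecreasing. Since $\Theta_t\succeq\alpha\bar\Theta_t$,

$$h_{\Theta_t}(z)\le\alpha^{-1}S_t\operatorname{tr}\big(R_t^{-1}\Psi(z)\big).\tag{4}$$

A particle in $Q'$ with $h_{\Theta_t}\le\ell^{0.99}$ has weight at most $s^{1/8}$.

Let $t_1=\lceil s\rceil$. By Markov's inequality, $S_{t_1}\le\ell^{0.01}s$ with probability $1-O(\ell^{-0.01})$. While $S_t\le\ell^{0.01}s$, (3) and (4) give $h_{\Theta_t}=O(\ell^{0.98})$ on the entry. Applying (2) to the particles in the entry gives $R_{t_1}\succeq c\,s\,\ell^{-0.96}I$.

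For $t\ge t_1$, as long as $h_{\Theta_t}\le\ell^{0.99}$ on all of $Q'$, (2) gives

$$R_t=R_{t_1}+(t-t_1)I+O(t^{3/4}).$$

Hence $S_t=O(\ell^{0.01}t)$ and $R_t\succeq c\,t\,\ell^{-0.96}I$. By (4), $h_{\Theta_t}=O(\ell^{0.97})$ on $Q'$, so the bound propagates.

Since $\|R_{t_1}\|\le s\,\ell^{O(1)}$, we get $R_t=t\,(I+O(e^{-\ell/5}))$ for $t\in[t_2/2,t_2]$. At time $t_2$, both $\bar\Theta$ and $\Theta$ are therefore $I+O(e^{-\ell/5})$, and $S\sim e^\ell$. This state is settled at $Q'$. ∎

*Proof of Proposition 1.* Apply an affine map to $p$ so that hub 0 has moment matrix $\Theta_0$, and rescale $p$ so that $S_0/M_0=e^{\ell_0/5}$. The initial state is then settled. All transitions succeed with probability $1-O(\ell_0^{-0.01})$, which exceeds $1-\varepsilon$ for large $\ell_0$.

During transition $k$, the proof of Lemma A2 bounds the encoder's second moment about $c_Q$ by a constant times $\operatorname{diam}(Q\cup Q')^2$. This tends to zero, and the cores converge to a point. So $\mu_m$ converges and $\Sigma_m\to0$. For $k\ge1$, the same proof gives $S_m/m\le\ell_k^{O(1)}M_k$ during transition $k$, and this also tends to zero. ∎

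## B THE SAMPLER

*Proof of Proposition 2.* Part 1 is the unbiasedness recalled in Section 2.1.

Suppose first that the run starts from $q_{\Theta_{m-1}}$. Let $H_m$ be the largest value of $h$ over the particles of all stages. The exponents $\tau_t-\tau_{t-1}$ sum to one, so $\hat C_m$ is at most the largest value of $W$ at a particle. That value is at most a constant times $\sqrt{\det\Theta_{m-1}}\,e^{H_m/2}$. Each particle is an initial draw plus some accepted increments. So $\sqrt{H_m}$ is at most $1$ plus a constant times the sum of the norms of a fixed number of standard Gaussian vectors. This proves part 2.

For part 3, reweight the law of the run by $\hat C_m$, and select final particle $k$ with probability $w^k$. Under this law, the extended target of Andrieu, Doucet and Holenstein (2010), the ancestral line of the selected particle has distribution

$$q(dz_1)W(z_1)^{\tau_1}\prod_{t=2}^TP_{t-1}(z_{t-1},dz_t)\,W(z_t)^{\tau_t-\tau_{t-1}}.$$

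Given this line, every other particle is generated as in an ordinary run. It is drawn from $q$ at stage 1, or is obtained by applying $P_{t-1}$ to a resampled particle of the previous stage.

Each $P_t$ is reversible for $qW^{\tau_t}$, so the displayed law equals $\pi(dz_T)\prod_{t=2}^TP_{t-1}(z_t,dz_{t-1})$. Given $z_T=z$, the line is therefore a Metropolis chain started at $z$. It follows that $\sqrt{H_m}\le\sqrt{h(z)}+Z$, where $Z$ is a constant times a fixed sum of norms of standard Gaussian vectors, independent of $z$. Thus $H_m\le2h(z)+2Z^2$, which proves part 3.

In general, (1) bounds the ratios of the two covariances in every direction, and the Mahalanobis distance between the two means. The functions $h$ and the determinants of the two Gaussians then agree up to constant factors. It suffices to multiply $H_m$ by a constant and enlarge $\kappa$. ∎

## C ASYMPTOTIC ANALYSIS

We prove Proposition 3. Take $C=1$. Write $h_m=h_{\Theta_m}$, and let $\mathbb E_m$ denote expectation given $\mathcal F_{m-1}$. "Eventually" means almost surely for all large indices. Constants in almost sure bounds may be random.

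### C.1 Preliminary bounds

Apply Proposition 2 with $t=\kappa\log2\kappa$. It gives a constant $\kappa'$ such that, if $h_{m-1}\le\rho$ on an $\mathcal F_{m-1}$-measurable set $B$ and $\rho\ge1$, then

$$\mathbb E_m\big[\xi_m(f\mathbf 1_B)\mathbf 1\{\hat C_m\le v\}\big]\ge\tfrac12\pi(f\mathbf 1_B)\quad\text{for }f\ge0,\quad\text{where }v=\sqrt{\det\Theta_{m-1}}\,e^{\kappa'\rho}.\tag{5}$$

In particular,

$$\mathbb E_ma_m\ge\frac{\pi(B)}{2(S_{m-1}+v)}.\tag{6}$$

If $S_0=0$, the fit does not change until some $\hat C_m>0$. By (5) this happens almost surely, and we restart the clock there. So assume $S_0>0$.

For adapted $X_i\in[0,1]$ and any real $\vartheta$, convexity shows that

$$\exp\Big(\vartheta\sum X_i-(e^\vartheta-1)\sum\mathbb E_iX_i\Big)\ \text{ is a supermartingale.}\tag{7}$$

Next, there is a constant $c_0$ such that eventually

$$H_m\le2\kappa\log m,\qquad S_m\le m^3,\qquad\sqrt{\det\Theta_{m-1}}\le(\log m)^{c_0}.\tag{8}$$

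The first two bounds follow from Borel–Cantelli. For the third, let $R_i=(\log(i+2))^{2/b}$. By the tail assumption, $\sum_i\xi_i\big((1+|z|^2)\mathbf 1\{|z|>R_i\}\big)$ has finite mean. The matrix $\Theta_m$ is a convex combination of $\Theta_0$ and the $\hat\Theta_i$, in which $\hat\Theta_i$ has coefficient at most $\eta\hat C_i/S_0$. So $\operatorname{tr}\Theta_m\le R_m^2+O(1)$.

We claim that $\sum a_m=\infty$ almost surely. Otherwise $S_m$ is bounded and $\Theta_m\succeq c\,\Theta_0$, so $h_m$ is bounded on a fixed ball of positive mass. Then (6) and (8) give $\sum\mathbb E_ma_m=\infty$. This contradicts (7) with $\vartheta=-1$, since a nonnegative supermartingale is almost surely bounded.

### C.2 Epochs

Let $\delta=1/(4(d+2))$ and $L=4/\delta$. Put $m_0=0$, and let $m_{j+1}$ be the first time at which $\sum_{m_j<i\le m_{j+1}}a_i\ge L$. Epoch $j$ is $I_j=(m_j,m_{j+1}]$. Write

$$h^{(j)}=h_{m_j},\qquad\lambda_j=\log S_{m_j},\qquad\nu_j=\sum_{i\in I_j}\xi_i/S_i .$$

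The total mass of $\nu_j$ lies in $[L,L+1]$. Since $S_{i-1}/S_i=1-a_i$, we have $\lambda_j\ge\log S_0+Lj$. So $\lambda_j\ge j$ beyond a fixed index.

Let $\beta=\exp(-\eta(L+1)/(1-\bar\gamma))$ and $\eta_0=\min(\eta,\bar\gamma)$. Then $\prod_{i\in I_j}(1-\gamma_i)\ge\beta$ and $\gamma_i\ge\eta_0a_i$. This is the only place where the cap is used, apart from keeping $\Theta_m$ positive definite. It gives, for $m_j\le i\le l\le m_{j+1}$,

$$\Theta_l\succeq\beta\Theta_i,\qquad\Sigma_l\succeq\beta\Sigma_i,\qquad\Theta_{m_{j+1}}\succeq\beta\eta_0\big(\Theta_{m_j}+\nu_j(\Psi)\big).\tag{9}$$

The second inequality follows from the first because $\Sigma$ is a Schur complement of $\Theta$.

For $1\le r\le R$ and $g>0$, define the set of *light points*

$$\mathcal L_i(r,R,g)=\big\{z:\ h_{i-1}(z)\le R^2,\ \ \pi\{y:|y-z|_{\Sigma_{i-1}}\le r\}<g\big\}.$$

A maximal $r$-separated subset has at most $(3R/r)^d$ points, and the $r$-balls around these points cover the set. Hence

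$$\pi\big(\mathcal L_i(r,R,g)\big)\le(3R/r)^d g.\tag{10}$$

**Lemma C1.** *There is a constant $b_1\ge1$ with the following property. If $H_i\le R_i^2$ for all $i\in I_j$ and $\sum_{i\in I_j}\xi_i(\mathcal L_i(r,R_i,g_i))/S_i\le L/2$, then $\pi\{h^{(j+1)}\le b_1r^2\}\ge\min_{i\in I_j}g_i$.*

*Proof.* Taking a trace in (9) gives $\nu_j(h^{(j+1)})\le b_0:=(d+1)/(\beta\eta_0)$. So $\nu_j\{h^{(j+1)}>b_0\}\le1$. As $L>L/2+1$, some $\xi_i$ has an atom $z$ that is not light and satisfies $h^{(j+1)}(z)\le b_0$. The $r$-ball around $z$ has mass at least $g_i$. By (9), $\sqrt{h^{(j+1)}}\le\sqrt{b_0}+r/\sqrt\beta$ on this ball. Take $b_1=(\sqrt{b_0}+\beta^{-1/2})^2$. ∎

### C.3 Growth of the total weight

Define the predictable clock $u_m=\sum_{i\le m}1/S_{i-1}$. It satisfies $u_m\ge m/S_{m-1}$.

**Lemma C2.** *Almost surely, $\log m_{j+1}\le\lambda_j^{1+o(1)}$, and eventually $\pi\{h^{(j)}\le b_1\}>0$.*

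*Proof.* For $i\ge3$, take $r=1$, $R_i^2=2\kappa\log i$ and $g_i=1/(u_i(\log i)^{d+2})$. By (10),

$$\mathbb E_i\big[\xi_i(\mathcal L_i)/S_i\big]\le\pi(\mathcal L_i)/S_{i-1}\le c/(i\log^2i).$$

This is summable, so the light points contribute a finite total. By (8) and Lemma C1, the set $B=\{h^{(j)}\le b_1\}$ eventually satisfies

$$\pi(B)\ge\frac1{u_{m_j}(\log m_j)^{d+2}} .$$

Write $\ell=\log m_{j+1}$. During epoch $j$ we have $h_{i-1}\le b_1/\beta$ on $B$. So (6) and (8) eventually give $\mathbb E_ia_i\ge\pi(B)/(S_{i-1}\ell^{c_0+1})$.

On the other hand, (7) with $\vartheta=-1$ gives

$$\mathbb P\Big(\sum_{i\in I_j}\mathbb E_ia_i>4\log j\Big)\le e^{L+1}j^{-2}.$$

Since $\log j\le\ell$, these bounds together show that eventually $u_{m_{j+1}}\le u_{m_j}\ell^{c_1}$, for a constant $c_1$. Iterating gives $\log u_{m_{j+1}}=O(j\log\ell)$.

For $i\in I_j$ we have $i\le S_{i-1}u_i$ and $j\le\lambda_j\le\log S_{i-1}$. Therefore

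$$\log i\le O(\log\ell)\,\log S_{i-1}.\tag{11}$$

By (8) and (11), one step multiplies $\log S$ by at most $O(\log\ell)$. At most $2L+2$ steps of the epoch have $a_i\ge1/2$. Each other step adds at most $2a_i$ to $\log S$. Using (11) once more at $i=m_{j+1}$, we obtain $\ell\le O\big((\log\ell)^{2L+3}\big)\lambda_j$. ∎

By (8) and Lemma C2, eventually every $i\in I_j$ satisfies

$$H_i\le\lambda_j^{1+\delta},\qquad\sqrt{\det\Theta_{i-1}}\le\lambda_j^{2c_0}.\tag{12}$$

### C.4 A set that stays in view

Let $\rho_j=\lambda_j^{1-\delta}$, $\ A_j=\lambda_j^{(d+1)\delta}$ and $E_j=\{h^{(j)}\le\rho_j\}$. Starting from $B_j=E_j$ at a large fixed index, and writing $g_j=\pi(B_j)$, define

$$B_{j+1}=\begin{cases}E_{j+1}&\text{if }\pi(E_{j+1})\ge4g_j\quad\text{(a renewal)},\\ B_j\cap E_{j+1}&\text{otherwise.}\end{cases}$$

Put $U_j=\pi(\Psi\mathbf 1_{B_j})$. If $g_j=0$, a renewal is automatic.

**Lemma C3.** *Eventually, if there is no renewal at $j+1$, then*

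$$\Theta_{m_{j+1}}\succeq\frac{\beta\eta_0}{4A_jg_j}\,U_j .$$

*Proof.* Condition on $\mathcal F_{m_j}$, with $g_j>0$, and let $\Delta=1/(A_jg_j)$. Let $i^*$ be the first $i\in I_j$ with $u_i-u_{m_j}\ge\Delta$, or $m_{j+1}$ if there is none. Then $u_{i^*}-u_{m_j}\le\Delta+e^{-\lambda_j}\le2\Delta$. All sums below run over $m_j<i\le i^*$.

First take $r^2=\rho_j/b_1$, $\ R^2=\lambda_j^{1+\delta}$ and $X_i=\xi_i(\mathcal L_i(r,R,4g_j))/S_i$. By (10),

$$\sum\mathbb E_iX_i\le c\,\lambda_j^{d\delta}g_j\Delta=c\,\lambda_j^{-\delta}.$$

Using (7) with $e^\vartheta=\lambda_j^\delta$,

$$\mathbb P\Big(\sum X_i>L/2\Big)\le e^c\lambda_j^{-\delta L/2}\le e^cj^{-2}.$$

Second, let

$$Y_i=\xi_i(\Psi\mathbf 1_{B_j})\,\mathbf 1\{\hat C_i\le e^{\lambda_j/2}\}/S_{i-1}.$$

The Frobenius norm of $\Theta_{m_j}^{-1/2}Y_i\Theta_{m_j}^{-1/2}$ is at most its trace. The trace is at most $\rho_je^{-\lambda_j/2}$, and its conditional mean is at most $\rho_jg_j/S_{i-1}$. The conditional second moments thus sum to at most $2\rho_j^2e^{-\lambda_j/2}/A_j\le j^{-2}$.

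By Chebyshev's inequality and Borel–Cantelli, eventually both

$$\sum X_i\le L/2\qquad\text{and}\qquad\sum(Y_i-\mathbb E_iY_i)\succeq-\Theta_{m_j}.$$

If $u_{i^*}-u_{m_j}<\Delta$, then $i^*=m_{j+1}$. Lemma C1 and (12) then give $\pi(E_{j+1})\ge4g_j$, which is a renewal.

Otherwise $u_{i^*}-u_{m_j}\ge\Delta$. During the epoch, $h_{i-1}\le\rho_j/\beta$ on $B_j$. By (12), eventually $\sqrt{\det\Theta_{i-1}}\,e^{\kappa'\rho_j/\beta}\le e^{\lambda_j/2}$. Applying (5) to quadratic forms in $\Psi$ gives $\mathbb E_iY_i\succeq U_j/(2S_{i-1})$. Also $Y_i\preceq2\xi_i(\Psi)/S_i$, since $S_i\le2S_{i-1}$ whenever $Y_i\ne0$. By (9),

$$\Theta_{m_{j+1}}\succeq\frac{\beta\eta_0}2\Big(\Theta_{m_j}+\sum Y_i\Big)\succeq\frac{\beta\eta_0}2\sum\mathbb E_iY_i\succeq\frac{\beta\eta_0\Delta}4U_j.\qquad∎$$

**Lemma C4.** *Almost surely, $\|\Theta_m^{-1}\|=O\big((\log m)^{1-\delta}\big)$.*

*Proof.* Consider a late step without renewal, and let $\epsilon_j=1-g_{j+1}/g_j$. On $B_j\setminus B_{j+1}$, Lemma C3 gives

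$$\rho_j<h^{(j+1)}\le\frac{4A_jg_j}{\beta\eta_0}\operatorname{tr}(U_j^{-1}\Psi).$$

Integrate over this set, and use $A_j/\rho_j=\lambda_j^{-3/4}\le j^{-3/4}$. We obtain

$$\epsilon_j\le c\,j^{-3/4}\operatorname{tr}\big(I-U_j^{-1}U_{j+1}\big).\tag{13}$$

We bound this trace in two ways.

First, it is at most $d+1$, so $\epsilon_j=O(j^{-3/4})$. Renewals do not decrease $g_j$, and by Lemma C2 a late renewal makes it positive. So eventually $g_j>0$, and $\log(1/g_j)=O(j^{1/4})$.

The law $\pi(\cdot\mid B_j)$ has density at most $\|\pi\|_\infty/g_j$. Since Gaussians maximize entropy for a given covariance, its covariance has determinant at least $c\,g_j^2$. Therefore $c\,g_j^{d+3}\le\det U_j\le\det\Theta_*$, and $\zeta_j:=\log\det U_j$ satisfies $|\zeta_j|=O(j^{1/4})$.

Second, the trace is at most $\zeta_j-\zeta_{j+1}$, because $\log y\le y-1$. Suppose that there is no renewal in $(j,j']$. Then $\zeta$ is nonincreasing on $[j,j']$. Summing (13) over dyadic blocks gives

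$$\sum_{k=j}^{j'-1}\epsilon_k\le\sum_{n\ge0}O\big((2^nj)^{-3/4}(2^nj)^{1/4}\big)=O(j^{-1/2}),$$

uniformly in $j'$. For large $j$, this implies $g_{j'}\ge g_j/2$.

So $g$ at least doubles from each late renewal to the next. As $g\le1$, there are only finitely many renewals. After the last one, the sets $B_j$ decrease to a set $B_\infty$ of positive mass. On $B_\infty$, (8) and (9) give $h_m\le\rho_j/\beta=O((\log m)^{1-\delta})$ for $m\in I_j$. Integrating,

$$\operatorname{tr}\big(\Theta_m^{-1}\pi(\Psi\mathbf 1_{B_\infty})\big)=O\big((\log m)^{1-\delta}\big).$$

Since $\pi$ has a density, $\pi(\Psi\mathbf 1_{B_\infty})$ is positive definite, and the lemma follows. ∎

### C.5 Convergence

*Proof of Proposition 3.* By (8) and Lemma C4, the $\mathcal F_{m-1}$-measurable events

$$\mathcal G_m=\big\{\|\Theta_{m-1}^{-1}\|\le(\log m)^{1-\delta/2},\ \ \sqrt{\det\Theta_{m-1}}\le m^{1/12}\big\}$$

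hold eventually. Let $|f|\le1+|z|^2$, and put $R_m^2=(\log m)^{\delta/4}$ and $t_m=(\log m)/(6\kappa)$. Write $\xi_m(f)=Z_m+Z_m'$, where

$$Z_m=\xi_m\big(f\mathbf 1\{|z|\le R_m\}\big)\mathbf 1\{H_m\le t_m\}.$$

On $\mathcal G_m$, Proposition 2(2) gives $|Z_m|=O(m^{1/3})$. Also $\kappa h_{m-1}(z)\le t_m/2$ for $|z|\le R_m$ and large $m$. So Proposition 2(3) and the tail assumption give, on $\mathcal G_m$,

$$\mathbb E_m|Z_m'|\le e_m:=c\,e^{-R_m^b/2}+c\,e^{-t_m/(2\kappa)},\qquad\sum_m e_m/m<\infty .$$

By Kronecker's lemma, $m^{-1}\sum_{i\le m}Z_i'\to0$. The martingale strong law applies to $(Z_m-\mathbb E_mZ_m)\mathbf 1_{\mathcal G_m}$, and $|\mathbb E_mZ_m-\pi(f)|\le e_m$ on $\mathcal G_m$. Therefore $m^{-1}\sum_{i\le m}\xi_i(f)\to\pi(f)$ almost surely.

In particular $S_m/m\to1$, so $a_m\to0$ and the cap binds only finitely often. Likewise $r_m:=\bar\Theta_m-\Theta_*\to0$.

Put $y_m=\Theta_m-\Theta_*-\eta r_m$. We have $\bar\Theta_m=(1-a_m)\bar\Theta_{m-1}+a_m\hat\Theta_m$. Once $\gamma_m=\eta a_m$, the terms in $\hat\Theta_m$ cancel, leaving

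$$y_m=(1-\gamma_m)y_{m-1}+\gamma_m(1-\eta)r_{m-1}.$$

Since $\gamma_m\in[0,1)$, $\ \sum\gamma_m=\infty$ and $r_m\to0$, we get $y_m\to0$. Hence $\Theta_m\to\Theta_*$. ∎
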